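# DP-HyPO Revisited: A Short Privacy Proof for Adaptive Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning a model on sensitive data has a privacy cost, and this cost is harder to analyze when each trial is chosen in light of earlier ones. The DP-HyPO theorem of Wang, Gao, Zhang, Su and Shen bounds it in Rényi differential privacy, provided the sampling densities stay within constant factors of a prior. We give a one-page proof of this theorem. A recursion for the running maximum shows that the output distribution is a reweighting of a single non-adaptive run. Hölder's inequality then compares the weights on neighboring datasets. The proof covers the full parameter range, allows continuous outputs and any prior, and gives a slightly smaller privacy bound.

## 1 Introduction

A model trained with differential privacy (DP) [2] is usually the best of many trained models, and its privacy guarantee has to account for the search. Composition charges for every trial. Liu and Talwar [4] and Papernot and Steinke [7] showed that the charge is far smaller if the trials are independent, their number is random, and only the best is released.

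Practical searches, such as Bayesian optimization, use past results to choose the next trial. Wang, Gao, Zhang, Su and Shen [9] designed DP-HyPO for this setting. Their main theorem adds a multiple of $\log(C/c)$ to the bound of [7], where $c$ and $C$ limit how far the sampling density may move from the prior.

Their proof is much more involved than this statement. It introduces envelopes over all admissible sampling distributions, bounds a Rényi divergence between the envelopes, and carries them through the calculation of [7]. This leads us to ask: *Can the guarantee be read directly from the likelihood ratio of the released run?* We show that it can.

### 1.1 Our Contributions

- **We give a short, self-contained proof of the DP-HyPO theorem.** It consists of one induction and one application of Hölder's inequality. No earlier result on private selection is used, and the Rényi calculation is shorter than that of [7] even without adaptivity.

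- **We obtain the theorem at full strength.** The bound is strictly smaller than the original whenever $c<1$. The update rule may be randomized and may inspect the dataset.

- **We avoid two invalid steps.** The argument in the arXiv version of [9] uses two identities that can fail under adaptivity (Appendix C). Our proof needs neither, and so confirms the theorem.

## 2 Preliminaries

### 2.1 Differential Privacy and the Tuning Problem

**Definition 2.1** (Differential privacy [2]). An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[M(D)\in B]\le e^{\varepsilon}\,\mathbb P[M(D')\in B]+\delta$ for all events $B$ and all neighboring datasets $D,D'$, meaning datasets that differ in one record.

Rényi DP (RDP) is recalled in Appendix A.

We work in the setting of [9]. Each hyperparameter $\lambda$ in a possibly infinite space $\Lambda$ indexes a base algorithm $M_\lambda:\mathcal Z^n\to\mathcal Y$. An output records the model, its score and $\lambda$, and $\mathcal Y$ is totally ordered by quality. Spaces are standard Borel, and the order and all algorithms are measurable. For a density $\pi$ on $\Lambda$, the procedure $Q(D,\pi)$ draws $\lambda\sim\pi$ and runs $M_\lambda(D)$ with fresh randomness.

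The number of runs $T\ge1$ has the truncated negative binomial distribution $\mathrm{NegBin}(\theta,\gamma)$, with $\theta>-1$ and $0<\gamma<1$. Write
$$m=\mathbb E[T],\qquad h(t)=\gamma+(1-\gamma)t\quad(t\ge0).$$
We need one property of this distribution, which is the binomial series (Appendix B):
$$\mathbb E\big[T(1-t)^{T-1}\big]=m\Big(\frac{\gamma}{h(t)}\Big)^{1+\theta},\qquad 0\le t\le1.\tag{2.1}$$

### 2.2 Related Work

Liu and Talwar [4] proved that the best of a geometric number of independent $(\varepsilon,0)$-DP runs is $(3\varepsilon,0)$-DP. Papernot and Steinke [7] extended this to RDP and to the truncated negative binomial family. The use of the generating function (2.1) is theirs. Wang et al. [9] adapted that analysis to dependent runs. To our knowledge, theirs is the only earlier argument for Theorem 1 below.

Koskela, Redberg and Wang [3] obtained $(\varepsilon,\delta)$ bounds for independent runs by bounding a ratio of generating-function derivatives uniformly over outputs. We use a uniform bound of the same kind, and observe that it already gives the full Rényi constant.

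The closest work in method is that of Lochab et al. [5, Proposition 4.1 and Appendix C.1], who prove an $(\varepsilon,\delta)$ guarantee for adaptive search. They bound, from above and below, the likelihood that a given candidate wins with a given value, and then average over the number of candidates. Our Lemma A.3 is an estimate of this type. We derive it from a one-step recursion that does not track which candidate wins. Their proposition gives no Rényi bound.

Our use of Hölder's inequality is Mironov's probability preservation bound [6], which we reprove in one line. Breaking ties with random labels is folklore. In other directions, Cohen et al. [1] give a simple analysis of a different selection procedure, and Xiang et al. [10] study the tightness of the non-adaptive bounds.

## 3 DP-HyPO: Privacy from a Single Reweighted Run

### 3.1 The Framework and Its Guarantees

The algorithm takes a data-independent prior density $\pi^{(0)}$ and constants $0<c\le C<\infty$.

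> **Framework 1.** DP-HyPO $\mathcal A(D,\pi^{(0)},\mathrm{NegBin}(\theta,\gamma),C,c)$, from [9].
>
> 1. Sample $T\sim\mathrm{NegBin}(\theta,\gamma)$.
> 2. For $k=1,\dots,T$, sample $Y_k\sim Q(D,\pi^{(k-1)})$. Then choose, by any rule, a probability density $\pi^{(k)}$ with $c\,\pi^{(0)}\le\pi^{(k)}\le C\,\pi^{(0)}$.
> 3. Release $\max(Y_1,\dots,Y_T)$.

Integrating the constraint shows that necessarily $c\le1\le C$. In particular, $\pi^{(0)}$ satisfies the constraint too.

The following is the main theorem of [9], with an improvement in its last sentence.

**Theorem 1.** *Let $\theta>-1$, $\gamma\in(0,1)$, $\alpha\in(1,\infty)$, $\hat\alpha\in[1,\infty)$ and $\varepsilon,\hat\varepsilon\ge0$. If every $M_\lambda$ is both $(\alpha,\varepsilon)$-RDP and $(\hat\alpha,\hat\varepsilon)$-RDP, then Framework 1 is $(\alpha,\varepsilon')$-RDP with*
$$\varepsilon'=\varepsilon+(1+\theta)\Big(1-\frac1{\hat\alpha}\Big)\hat\varepsilon+\Big(\frac{\alpha}{\alpha-1}+1+\theta\Big)\log\frac Cc+\frac{(1+\theta)\log(1/\gamma)}{\hat\alpha}+\frac{\log\mathbb E[T]}{\alpha-1}.$$
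*Moreover, $\varepsilon'$ may be decreased by $\big(\frac1{\alpha-1}+\frac{1+\theta}{\hat\alpha}\big)\log\frac1c\ge0$.*

The idea is to compare the whole search with one run drawn from the prior. Let $P$ and $P'$ be the laws of that run on neighboring datasets. We show that the output laws have the form $w\,dP$ and $w'\,dP'$, where
$$w\le Cm\qquad\text{and}\qquad w\le Kw'$$
for an explicit constant $K$. The reweighting multiplies the Rényi integrand by $w\,(w/w')^{\alpha-1}\le CmK^{\alpha-1}$, which gives the theorem. The full proof is in Appendix A.1.

The same weights give the pure DP guarantee of [9].

**Theorem 2.** *If every $M_\lambda$ is $(\varepsilon,0)$-DP, then Framework 1 is $\big((2+\theta)(\varepsilon+\log\frac Cc),\,0\big)$-DP.*

#### 3.1.1 Non-adaptive Search as a Special Case

When $C=c=1$, the runs are independent and Lemma A.3 is an exact formula for $w$. Appendix A.1 then proves Theorem 2 of [7]. With $\theta=1$ as well, our Theorem 2 is the $3\varepsilon$ bound of [4].

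### 3.2 Comparison with the Earlier Proof

The table shows what replaces each part of the argument in [9]. Its last two rows concern steps that [9] inherits from [7].

| Task | In [9] | Here |
|---|---|---|
| Describe the output law | Suprema and infima over all admissible densities, for three kinds of events | A recursion for the running maximum |
| Pay for adaptivity | Two lemmas bounding a divergence between the envelopes | $h(Ct)\le Ch(t)$ and $h(ct)\ge ch(t)$ |
| Handle repeated outputs | Averages over intervals, joint convexity and a coupling | A random label |
| Reach the constant | A long calculation with two auxiliary exponents | $w\le Cm$ and $w\le Kw'$ |

## 4 Application: DP-HyPO with Approximate DP

The two inequalities for $w$ are not specific to Rényi divergence. They also recover the result of Lochab et al. in a few lines (Appendix A.2).

**Proposition 3** ([5]). *Suppose every $M_\lambda$ is $(\varepsilon,\delta)$-DP, and let $b=e^\varepsilon+(1-\gamma)\delta/\gamma$. Then Framework 1 is*
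$$\Big(\varepsilon+(1+\theta)\log b+(2+\theta)\log\frac Cc,\ \ Cm\delta\Big)\text{-DP}.$$

Theorem 2 is the case $\delta=0$.

## 5 Conclusion

The privacy of DP-HyPO follows from two pointwise bounds on the factor by which the search reweights a single run. The update rule enters only through the fact that each run, given the past, has law between $cP$ and $CP$.

We leave two questions open. One is the optimal dependence on $C$ and $c$ at finite Rényi orders. The other is whether a better bound holds when the update rule sees the data only through earlier outputs, a restriction our proof never uses.

## Appendix A: Proofs

### A.1 Proof of the Main Theorem

**Definition A.1** (Rényi divergence). For $\alpha>1$,
$$\mathrm D_\alpha(P\|P')=\frac1{\alpha-1}\log\int\Big(\frac{dP}{dP'}\Big)^\alpha dP'$$
if $P\ll P'$, and $\mathrm D_\alpha(P\|P')=\infty$ otherwise. Order $1$ is the Kullback–Leibler divergence.

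**Definition A.2** (RDP [6]). An algorithm $M$ is $(\alpha,\varepsilon)$-RDP if $\mathrm D_\alpha(M(D)\|M(D'))\le\varepsilon$ for every ordered pair of neighboring datasets.

Attach an independent uniform label in $[0,1]$ to each run, and use the labels to break ties. Erasing the label of the best run gives the original output. Applying the same map to two distributions cannot increase their Rényi divergence [8], so it suffices to analyze the labelled algorithm.

Fix neighbors $D,D'$. Let $P$ be the law of one labelled run of $Q(D,\pi^{(0)})$, let $L$ be the law of the labelled output, and put
$$s(y)=P(\{z:z>y\}).$$
Define $P',L',s'$ in the same way from $D'$. We record two facts.

**(i)** Given $T$ and everything before run $k$, the law of $Y_k$ lies between the measures $cP$ and $CP$, and has no atoms. The bounds follow by integrating $c\pi^{(0)}\le\pi^{(k-1)}\le C\pi^{(0)}$ against the law of $M_\lambda(D)$. The label rules out atoms.

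**(ii)** The pair $P,P'$ inherits the Rényi bounds of the base algorithms, in both directions. Indeed, $\lambda$ and the label are part of the output and have the same law under $P$ and $P'$. So for every order $a>1$,
$$e^{(a-1)\mathrm D_a(P\|P')}=\mathbb E_{\lambda\sim\pi^{(0)}}\,e^{(a-1)\mathrm D_a(M_\lambda(D)\|M_\lambda(D'))}.$$

**Lemma A.3.** *The law $L$ has a density $w$ with respect to $P$ such that, for every $y$,*
$$cm\Big(\frac{\gamma}{h(Cs(y))}\Big)^{1+\theta}\le w(y)\le Cm\Big(\frac{\gamma}{h(cs(y))}\Big)^{1+\theta}.$$
*The same holds for $w'=dL'/dP'$, with $s'$ in place of $s$.*

*Proof.* Condition on $T$. For $k\le T$, let $L_k$ be the law of $W_k=\max(Y_1,\dots,Y_k)$. Put $\ell=1-\min(1,Cs)$ and $u=1-cs$. By (i), whatever the past, the next run falls below $y$ with probability between $\ell(y)$ and $u(y)$. Hence
$$\ell(y)^k\le\mathbb P(W_k<y)\le u(y)^k.$$

Run $k+1$ either leaves the maximum unchanged or replaces it. So for every event $B$,
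$$L_{k+1}(B)=\mathbb P(W_k\in B,\ Y_{k+1}<W_k)+\mathbb P(Y_{k+1}\in B,\ W_k<Y_{k+1}).$$
Condition on the past and apply (i) to $Y_{k+1}$. The first term lies between $\int_B\ell\,dL_k$ and $\int_Bu\,dL_k$. The second lies between $c$ and $C$ times $\int_B\mathbb P(W_k<y)\,dP(y)$. Therefore
$$\int_B\ell\,dL_k+c\int_B\ell^k\,dP\ \le\ L_{k+1}(B)\ \le\ \int_Bu\,dL_k+C\int_Bu^k\,dP.$$
Starting from $cP\le L_1\le CP$, induction gives
$$c\,k\,\ell^{k-1}\le\frac{dL_k}{dP}\le C\,k\,u^{k-1}.$$

Set $k=T$ and average over $T$ using (2.1). Since $h(\min(1,Cs))\le h(Cs)$, the claimed bounds hold $P$-almost everywhere. Changing $w$ on a null set makes them hold everywhere. ∎

*Proof of Theorem 1.* Let $\rho=1-1/\hat\alpha$. Fix $y$ and abbreviate $s=s(y)$ and $s'=s'(y)$. The function $g(z)=\gamma+(1-\gamma)\mathbf 1\{z>y\}$ takes values in $[0,1]$. Its mean is $h(s)$ under $P$ and $h(s')$ under $P'$. For $\hat\alpha>1$, Hölder's inequality, (ii) and $g^{1/\rho}\le g$ give
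$$h(s')=\int g\,\frac{dP'}{dP}\,dP\le\Big(\int\Big(\frac{dP'}{dP}\Big)^{\hat\alpha}dP\Big)^{1/\hat\alpha}\Big(\int g^{1/\rho}\,dP\Big)^{\rho}\le\big(e^{\hat\varepsilon}h(s)\big)^{\rho}.$$
For $\hat\alpha=1$, the resulting inequality reads $h(s')\le1$, which also holds.

Using $c\le1\le C$ and then $h\ge\gamma$, we get
$$h(Cs')\le C\,h(s')\le C\Big(\frac{e^{\hat\varepsilon}h(cs)}{c}\Big)^{\rho}\le\kappa\,h(cs),\qquad\text{where }\ \kappa=C\Big(\frac{e^{\hat\varepsilon}}{c}\Big)^{\rho}\gamma^{-1/\hat\alpha}.$$
Lemma A.3 now shows that, at every $y$,
$$w'>0,\qquad w\le Cm,\qquad \frac{w}{w'}\le K:=\frac Cc\,\kappa^{1+\theta}.$$

Since $dL=w\,dP$ and $dL'=w'\,dP'$, these bounds and (ii) give
$$e^{(\alpha-1)\mathrm D_\alpha(L\|L')}=\int w\Big(\frac{w}{w'}\Big)^{\alpha-1}\Big(\frac{dP}{dP'}\Big)^{\alpha}dP'\le Cm\,K^{\alpha-1}e^{(\alpha-1)\varepsilon}.$$
Taking logarithms and substituting $K$,
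$$\mathrm D_\alpha(L\|L')\le\varepsilon+(1+\theta)\rho\,\hat\varepsilon+(2+\theta)\log\frac Cc+\frac{(1+\theta)\log(c/\gamma)}{\hat\alpha}+\frac{\log(Cm)}{\alpha-1}.$$
The right side equals $\varepsilon'-\big(\frac1{\alpha-1}+\frac{1+\theta}{\hat\alpha}\big)\log\frac1c$. ∎

### A.2 Proof of Proposition 3 and Theorem 2

Lemma A.3 uses only (i), so it still applies. By averaging over $\lambda$ and the label, $P$ and $P'$ satisfy the $(\varepsilon,\delta)$ inequality in both directions. Thus $s'\le e^\varepsilon s+\delta$, and $h\ge\gamma$ gives $h(s')\le b\,h(s)$. It follows that $h(Cs')\le(C/c)\,b\,h(cs)$.

By the lemma, $w\le Cm$ and $w\le Kw'$, now with $K=(C/c)^{2+\theta}b^{1+\theta}$. For any event $B$,
$$L(B)=\int_0^{Cm}P(B\cap\{w>t\})\,dt\le e^\varepsilon\int_Bw\,dP'+Cm\delta\le e^\varepsilon K\,L'(B)+Cm\delta.$$
This is Proposition 3, and $\delta=0$ gives Theorem 2. ∎

## Appendix B: The Negative Binomial Identity

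The distribution $\mathrm{NegBin}(\theta,\gamma)$ of [7, 9], including the case $\theta=0$, is given by
$$\mathbb P(T=k)\ \propto\ \frac{(1-\gamma)^k}{k!}\prod_{j=1}^{k-1}(j+\theta),\qquad k\ge1.$$
For $t\in[0,1]$, with $0^0=1$, the binomial series gives
$$\mathbb E\big[T(1-t)^{T-1}\big]\ \propto\ \sum_{n\ge0}\frac{(1+\theta)(2+\theta)\cdots(n+\theta)}{n!}\big((1-\gamma)(1-t)\big)^n=h(t)^{-1-\theta}.$$
Evaluating at $t=0$ fixes the constant and proves (2.1).

## Appendix C: Two Steps of the Original Argument

This appendix is not needed for the proofs above. It concerns the arXiv version of [9], in that paper's notation. Take $\Lambda=\{0,1\}$ with the uniform prior, let $M_\lambda$ return $\lambda$, and set $c=1/2$ and $C=3/2$.

First, the probability that $k$ runs are all at most $y$ is written there as the product $\prod_jP_j(\le y)$ of single-run probabilities, which presumes independence. Suppose the second run repeats the first hyperparameter with probability $3/4$, as the framework allows. Each run is then marginally uniform, but both equal $0$ with probability $3/8$ rather than $1/4$.

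Second, the envelope $P^+$, a supremum over admissible sampling densities, is taken to satisfy $P^+(\le y)=P^+(<y)+P^+(y)$. In the example, $P^+(\le1)=1$, whereas $P^+(<1)+P^+(1)=3/4+3/4$.

Lemma A.3 avoids both steps. It conditions on the past at each run, and it compares that run with the measures $cP$ and $CP$, which are additive.
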